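\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\T}{^{\top}}
\newcommand{\kn}{_{\mathrm{k}}}
\newcommand{\un}{_{\mathrm{u}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On Joint Communication and Target Detection over MIMO Gaussian Channels When the Sensor Does Not Know the Message}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends a coded signal to a receiver over a real MIMO Gaussian channel. A separate sensor tests whether it observes white noise alone, or the same noise plus the signal passed through a second known channel matrix. The sensor has the codebook, but knows only part of the message, or none of it. For fixed-length codes without feedback, we determine the exact trade-off between the communication rates and the two detection error exponents. The result covers every pair of channel matrices, with no ordering between them, and every compact constraint on the input covariance. The converse holds whenever the decoding error probability is bounded away from one. The region is achieved by splitting the unknown message into at most one independently coded layer per transmit dimension. An example shows that layering can beat the miss exponent of a conventional Gaussian random codebook by an arbitrarily large factor.
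\end{abstract}

\section{Introduction}
Suppose that a transmitter, a receiver and a sensor sit at three different locations. The transmitter maps a message to vectors $X_1,\ldots,X_n\in\R^d$, and the receiver and the sensor respectively observe
\begin{equation}\label{eq:model}
Z_i=HX_i+N_i \quad\text{and}\quad Y_i=\theta\,GX_i+N_i'.
\end{equation}
The noise vectors are independent standard Gaussians, the matrices $H$ and $G$ are known, and the fixed unknown parameter $\theta\in\{0,1\}$ indicates whether a reflecting target is present. The receiver decodes the message, and the sensor decides on $\theta$.

Wu and Joudeh \cite{WJ1} found the trade-off between these two tasks for discrete memoryless channels, assuming that the sensor is given the message. Under that assumption, the discrimination exponent depends on a codeword only through its type. A sensor located away from the transmitter usually has no such knowledge. It must tell noise from a mixture of exponentially many distributions, and its performance depends on the geometry of the entire codebook. The receiver needs the codewords to be far apart, while the sensor benefits when they are close together. Our aim is to find the best compromise, over all codes, for the model in \eqref{eq:model}.

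\subsection{Related work}
The problem without feedback is well understood when the sensor knows the message. Joudeh and Willems \cite{JW} treated binary and Gaussian channels with an on-off parameter. The results of \cite{WJ1} were extended to two exponents in \cite{WJ2} and to several hypotheses in \cite{Chang}, and strong converses appear in \cite{AWS}.

Less is known when the sensor lacks the message. Chang \emph{et al.} \cite{Chang} gave inner bounds for a bi-static model in which the receiver also does the sensing, and Weinberger and Merhav \cite{WM2} derived random coding and expurgated exponents for channel detection. The on-off case with a single observer is the ``codeword or noise'' problem of slotted asynchronous communication. For that problem, Wang \emph{et al.} \cite{Wang} gave bounds that meet when no miss exponent is required, and the exact exponents of the random coding ensemble were found in \cite{WM1}.

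Two recent exact results concern neighbouring problems. Peng \emph{et al.} \cite{Peng} proved that superposition coding is optimal for bi-static sensing over vector Gaussian channels, where the state is i.i.d. and the criterion is distortion. Wu and Watanabe \cite{WW} found the Stein exponent of distributed testing against dependence, a source coding counterpart of our problem with a noiseless link.

\subsection{Contribution}
We let the sensor know one part of the message, which may be empty, and we characterize all achievable rates and exponents for \eqref{eq:model} with fixed-length codes and no feedback (Theorem \ref{thm:main}, Section \ref{sec:tradeoff}). We then find the region under the Neyman-Pearson criterion (Theorem \ref{thm:NP}, Section \ref{sec:NP}). Both results hold for arbitrary $H$ and $G$. They rely on the sensor seeing only noise when $\theta=0$.

The proof has three parts. The first is a single-letter outer bound valid for all codes (Theorem \ref{thm:outer}). It builds a confusing sensor observation letter by letter from the past outputs \emph{of the receiver}. Sequential couplings of this kind go back to Marton \cite{Marton}, and the bound contains a term $I(X;Y|Z)$ with an optimized coupling, as in the MIMO wiretap converse \cite{KW}. The second part shows that Gaussian inputs maximize the bound (Theorem \ref{thm:gauss}), using the doubling method of Geng and Nair \cite{GN}. The third part reads a matching layered code off the Lagrange multipliers of the bound (Lemma \ref{lem:layers}). Example \ref{ex:layers} shows that an unlayered random code can lose an unbounded factor in the exponent.

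\subsection{Notation}
Logarithms are natural. We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the Frobenius norm, $\Id$ for the identity matrix and $\preceq$ for the semidefinite order. The leading $j\times j$ block of $\Delta$ is $[\Delta]_j$, with $\det[\Delta]_0=1$. The law $\mathcal{N}(x,\Id)$ and its density are both denoted by $\gamma_x$, and $\gamma\triangleq\gamma_0$. For a measure $\pi$ we write $\pi(f)\triangleq\int f\,d\pi$. Finally,
\begin{equation}
I_H(K)\triangleq\tfrac12\log\det(\Id+HKH\T),\qquad B_s\triangleq\tfrac12 s(1-s)\,G\T G .
\end{equation}

\section{Problem Setting}
We take $H$ and $G$ to be real $d\times d$ matrices, possibly singular. This covers any number of receive antennas, since the channels with matrices $H$ and $(H\T H)^{1/2}$ can simulate each other, and likewise for $G$. Sequences of $n$ vectors are identified with $d\times n$ matrices.

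Let $\mathcal{K}$ be a non-empty compact set of positive semidefinite matrices. Each codeword must satisfy
\begin{equation}\label{eq:cost}
\frac1n\sum_{i=1}^n x_ix_i\T\preceq K\quad\text{for some }K\in\mathcal{K}.
\end{equation}
Total and per-antenna power constraints are special cases.

\subsection{Codes and error probabilities}
The message $M=(M\kn,M\un)$ is uniform on $\mathcal{M}\kn\times\mathcal{M}\un$. The part $M\kn$ is known to the sensor and the part $M\un$ is unknown to it. A code consists of an encoder $M\mapsto X^n$ satisfying \eqref{eq:cost}, a decoder $\varphi_n(Z^n)$ and a discrimination function $\psi_n(Y^n,M\kn)\in\{0,1\}$. The last two may use local randomness. The error probabilities are
\begin{equation}
P_{\mathrm{e},n}\triangleq\max_m\Prb[\varphi_n(Z^n)\neq m\mid M=m],\qquad
\varepsilon_{\theta,n}\triangleq\max_m\Prb[\psi_n(Y^n,M\kn)\neq\theta\mid \theta,M=m].
\end{equation}
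Thus $\varepsilon_{0,n}$ is the false alarm probability and $\varepsilon_{1,n}$ is the miss probability. The corresponding averages over $m$ are denoted by $\bar P_{\mathrm{e},n}$ and $\bar\varepsilon_{\theta,n}$.

\subsection{Rate-Exponent region}
\begin{definition}
A non-negative tuple $(R\kn,R\un,E_0,E_1)$ is \emph{achievable} if some sequence of codes has $P_{\mathrm{e},n}\to0$ and
\begin{equation}
\liminf_{n\to\infty}\frac{\log|\mathcal{M}\kn|}{n}\geq R\kn,\quad
\liminf_{n\to\infty}\frac{\log|\mathcal{M}\un|}{n}\geq R\un,\quad
\liminf_{n\to\infty}\frac1n\log\frac{1}{\varepsilon_{\theta,n}}\geq E_\theta,\ \ \theta=0,1 .
\end{equation}
The region $\mathcal{R}$ is the closure of the set of achievable tuples. A tuple is \emph{weakly achievable} if the same holds with $\bar\varepsilon_{\theta,n}$ in place of $\varepsilon_{\theta,n}$, and with $\limsup_n\bar P_{\mathrm{e},n}<1$ in place of $P_{\mathrm{e},n}\to0$.
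\end{definition}

\subsection{Test channels}
Let $\mathcal{P}$ be the space of probability measures on $\R^d$ with the weak topology. An \emph{input pair} $(T,X)$ consists of a random element $T$ of $\mathcal{P}$ and a vector $X$ whose conditional law given $T$ is $T$, with $\E|X|^2<\infty$. Let $Z=HX+N$, with $N\sim\gamma$ independent of $(T,X)$. Given $T=t$, the density of $Z$ is $p_t(z)\triangleq\int\gamma_{Hx}(z)\,t(dx)$.

A \emph{test channel} is any kernel that produces a vector $Y\in\R^d$ from $(T,X,Z)$. Its two costs are
\begin{equation}\label{eq:D}
D_0\triangleq D(P_{Y|T}\|\gamma|P_T)+I(X;Y|Z,T),\qquad
D_1\triangleq D(P_{Y|XT}\|\gamma_{GX}|P_{XT}).
\end{equation}
For $s\in(0,1)$ and constant $T=t$, define
\begin{equation}
\Psi_s(X)=\Psi_s(t)\triangleq\inf\,\{(1-s)D_0+sD_1\},
\end{equation}
where the infimum is over test channels. The same definitions apply to a block $(X_1,\ldots,X_n)$, with $H$ and $G$ acting on each letter.

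Since $\gamma^{1-s}\gamma_{Gx}^s=\gamma_{sGx}\,e^{-x\T B_sx}$, for constant $T$ and finite costs we have
\begin{equation}
(1-s)D_0+sD_1=\E[X\T B_sX]+D(P_{Y|X}\|\gamma_{sGX}|P_X)-(1-s)\big(I(X;Y)-I(X;Y|Z)\big).
\end{equation}
Hence $\Psi_s(X)-\E[X\T B_sX]$ is unchanged by translations of $X$. Taking $Y=sGX+N'$ with independent $N'\sim\gamma$ gives
\begin{equation}\label{eq:trivial}
0\leq\Psi_s(X)\leq\E[X\T B_sX].
\end{equation}

A test channel is \emph{simple} if it has the following form. There is a finite partition $\{\Omega_j\}$ of $\R^d$ with $g_j\triangleq\gamma(\Omega_j)>0$. An index $J$ is drawn from a continuous kernel $q(j|t,x,z)$ that is bounded away from zero, and $Y$ is drawn from $\gamma$ conditioned on $\Omega_J$. Let $q_T(j|t)$, $q_X(j|t,x)$ and $q_Z(j|t,z)$ be the induced laws of $J$ given $T$, $(T,X)$ and $(T,Z)$. They are also continuous and bounded away from zero. For $y\in\Omega_j$, put
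\begin{equation}\label{eq:f}
f_0\triangleq\log\frac{q(j|t,x,z)\,q_T(j|t)}{g_j\,q_Z(j|t,z)},\qquad
f_1\triangleq\log\frac{q_X(j|t,x)}{g_j}-y\T Gx+\tfrac12|Gx|^2 .
\end{equation}
Then $D_\theta=\E f_\theta(T,X,Z,Y)$. The conditional mean $\bar f_\theta(t,x,z)$ of $f_\theta$ is continuous and is bounded by a constant times $1+|x|^2$.

Below, \emph{$W_2$ convergence} means weak convergence together with convergence of second moments. The next lemma is proved in Appendix \ref{app:simple}.

\begin{lemma}\label{lem:simple}
Let $\delta>0$.
\begin{enumerate}
\item[(a)] For any input pair and any test channel with finite costs, there is a simple test channel for which each cost is larger by at most $\delta$.
\item[(b)] $\Psi_s$ is upper semicontinuous under $W_2$ convergence. Moreover, one can assign measurably to each $t$ with finite second moment one of countably many simple test channels, so that $(1-s)D_0+sD_1\leq\Psi_s(t)+\delta$.
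\end{enumerate}
\end{lemma}

\section{Channel Discrimination Exponents}
We begin by bounding the exponents of an arbitrary sequence of codes. Throughout this section, $H$ is invertible. This restriction is removed in Section \ref{sec:tradeoff}.

\begin{theorem}\label{thm:outer}
Let $H$ be invertible, and let $(R\kn,R\un,E_0,E_1)$ be weakly achievable with $E_0,E_1>0$. Then there are $K\in\mathcal{K}$, $s\in(0,1)$ and an input pair with $\E[XX\T]\preceq K$ such that
\begin{equation}
R\un\leq I(X;Z|T),\qquad R\kn+R\un\leq I_H(K),\qquad (1-s)E_0+sE_1\leq\E\,\Psi_s(T).
\end{equation}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:outer}}
The following change of measure gives the costs in \eqref{eq:D} their meaning.

\begin{lemma}\label{lem:seq}
Let $M\kn$ take finitely many values, let $X^n$ have finite second moments, and let $Z^n$ be as in \eqref{eq:model}. Let $T_i$ be the conditional law of $X_i$ given $(M\kn,Z^{i-1})$. Given $(M\kn,X^n,Z^n)$, generate $Y_1,\ldots,Y_n$ independently, applying to $(T_i,X_i,Z_i)$ a simple test channel that is either fixed or chosen from $T_i$ as in Lemma \ref{lem:simple}(b). Let $\Prb$ be the joint law, and put
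\begin{equation}
L_\theta\triangleq\sum_{i=1}^n f_\theta(T_i,X_i,Z_i,Y_i),\qquad d\Q_\theta\triangleq e^{-L_\theta}\,d\Prb .
\end{equation}
Then $\Q_\theta$ is a probability measure under which $(M\kn,Y^n)$ has the law prescribed by \eqref{eq:model} with parameter $\theta$. If $M\kn$ is constant, the costs of the block test channel $(X^n,Z^n)\mapsto Y^n$ satisfy $D_\theta\leq\E L_\theta$.
\end{lemma}
\begin{IEEEproof}
The law of $(M\kn,X^n,Z^n)$ factors in two ways:
\begin{equation}
P(m\kn,dx^n)\prod_i\gamma_{Hx_i}(z_i)=P(m\kn)\,P(dx^n|m\kn,z^n)\prod_ip_{t_i}(z_i).
\end{equation}
The conditional density of $Y_i$ is $q(j_i|t_i,x_i,z_i)\gamma(y_i)/g_{j_i}$, where $y_i\in\Omega_{j_i}$. By \eqref{eq:f},
\begin{align}
\Q_0&=P(m\kn)\,P(dx^n|m\kn,z^n)\prod_i\gamma(y_i)\left[\frac{p_{t_i}(z_i)\,q_Z(j_i|t_i,z_i)}{q_T(j_i|t_i)}\right],\\
\Q_1&=P(m\kn,dx^n)\prod_i\gamma_{Gx_i}(y_i)\left[\frac{\gamma_{Hx_i}(z_i)\,q(j_i|t_i,x_i,z_i)}{q_X(j_i|t_i,x_i)}\right].
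\end{align}
Each bracket is a probability density in $z_i$, and $t_i$ depends only on $(m\kn,z^{i-1})$. Integrating out $x^n$ in the first line, and then $z_n,\ldots,z_1$ in both lines, proves the first claim.

For the second claim, note that $\E L_\theta=D(\Prb\|\Q_\theta)$. For $\theta=1$, drop $Z^n$ from this divergence. For $\theta=0$, use the chain rule in the order $Y^n,Z^n,X^n$. The first term is $D(P_{Y^n}\|\gamma^{\otimes n})$ and the last is $I(X^n;Y^n|Z^n)$.
\end{IEEEproof}

\subsubsection{A limiting input pair}
Multiplying all codewords on the right by an $n\times n$ orthogonal matrix preserves \eqref{eq:cost}, and both observers can undo it. For $u$ uniform on the unit sphere of $\R^n$, we have $\E|x^nu|^4\leq3\|x^n\|^4/n^2$. By averaging over the orthogonal group, we may therefore assume that $\frac1n\sum_i\E|X_i|^4$ is bounded in $n$.

With $T_i$ as in Lemma \ref{lem:seq}, define the random empirical measure and the weight
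\begin{equation}
\pi_n\triangleq\frac1n\sum_{i=1}^n\delta_{(T_i,X_i,Z_i)},\qquad
\omega(t,x,z)\triangleq1+\int|x'|^4\,t(dx')+|x|^4+|z|^4 .
\end{equation}
The means $\E\pi_n(\omega)$ are bounded. So for a large constant $\kappa$, the event
\begin{equation}
\mathcal{A}_n\triangleq\{\varphi_n(Z^n)=M,\ \pi_n(\omega)\leq\kappa\}
\end{equation}
has $\liminf_n\Prb[\mathcal{A}_n]>0$. The sublevel sets of $\omega$ are compact, so the set $\mathcal{S}$ of probability measures with $\pi(\omega)\leq\kappa$ is weakly compact. Call $f$ \emph{admissible} if it is continuous and $|f|$ is at most a constant times $\sqrt\omega$. For such $f$, the map $\pi\mapsto\pi(f)$ is continuous on $\mathcal{S}$ by uniform integrability.

Pass to a subsequence along which the measures $\Prb[\mathcal{A}_n,\pi_n\in\cdot\,]$ on $\mathcal{S}$ converge weakly. The limit is non-zero. Fix a point $\pi$ in its support. Then
\begin{equation}\label{eq:visit}
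\liminf_n\Prb[\mathcal{A}_n,\ \pi_n\in\mathcal{O}]>0\quad\text{for every neighbourhood $\mathcal{O}$ of $\pi$ in $\mathcal{S}$}.
\end{equation}
In particular, if $f$ is admissible and $\Prb[\mathcal{A}_n,\pi_n(f)<r]\to0$, then $\pi(f)\geq r$.

We claim that $\pi$ is the law of $(T,X,Z)$ for an input pair. For $u,v\in\R^d$, a bounded continuous function $c$ on $\mathcal{P}$, and $\iota=\sqrt{-1}$, consider
\begin{equation}
f(t,x,z)=c(t)\Big[e^{\iota u\T Hx+\iota v\T(z-Hx)}-e^{-|v|^2/2}\int e^{\iota u\T Hx'}t(dx')\Big].
\end{equation}
With $\zeta_i\triangleq e^{\iota u\T Z_i+|u|^2/2}$, the bracket at time $i$ equals
\begin{equation}
e^{\iota u\T HX_i}\big(e^{\iota v\T N_i}-e^{-|v|^2/2}\big)+e^{-|v|^2/2}\big(e^{\iota u\T HX_i}-\zeta_i\big)+e^{-|v|^2/2}\big(\zeta_i-\E[\zeta_i|M\kn,Z^{i-1}]\big).
\end{equation}
The first two terms are bounded martingale differences for the filtration generated by $(M,Z^i)$. The third is one for the filtration generated by $(M\kn,Z^i)$. The factor $c(T_i)$ is predictable for both. Thus $\pi_n(f)\to0$ in probability, and \eqref{eq:visit} gives $\pi(f)=0$. This identifies the conditional characteristic function of $(HX,Z-HX)$ given $T$, and the claim follows because $H$ is invertible. Also, \eqref{eq:cost} and the compactness of $\mathcal{K}$ give $\pi(xx\T)\preceq K$ for some $K\in\mathcal{K}$.

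\subsubsection{The rates}
Let $p(z^n)$ be any probability density, possibly depending on $M\kn$. Summing over the decoding sets, as in \cite{VH}, gives
\begin{equation}\label{eq:VH}
\Prb\Big[\varphi_n(Z^n)=M,\ \log\frac{\prod_i\gamma_{HX_i}(Z_i)}{p(Z^n)}<\log|\mathcal{M}\un|-\sqrt n\Big]\leq e^{-\sqrt n}.
\end{equation}
Take $p=\prod_ip_{T_i}(z_i)$. The logarithm is then $n\pi_n(f)$ with $f=\log(\gamma_{Hx}(z)/p_t(z))$. This $f$ is admissible, since
\begin{equation}
-\tfrac12|z-Hx|^2\leq f\leq\tfrac12\int|z-Hx'|^2\,t(dx'),
\end{equation}
where the upper bound is Jensen's inequality. Hence $R\un\leq\pi(f)=I(X;Z|T)$.

If $p$ does not depend on $M\kn$, then \eqref{eq:VH} holds with $|\mathcal{M}\kn||\mathcal{M}\un|$ in place of $|\mathcal{M}\un|$. Taking $p$ to be i.i.d. $\mathcal{N}(0,\Id+HKH\T)$ yields $R\kn+R\un\leq I_H(K)$ in the same way.

\subsubsection{The exponents}
We claim that no test channel for $\pi$ has both $D_0<E_0$ and $D_1<E_1$. Otherwise, by Lemma \ref{lem:simple}(a), a simple one has $\pi(\bar f_\theta)<E_\theta-3\delta$ for both $\theta$ and some $\delta>0$. Apply it to the code as in Lemma \ref{lem:seq}.

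Given $(M,Z^n)$, the difference $L_\theta-n\pi_n(\bar f_\theta)$ is a sum of independent centred variables. Its variance is at most a constant times $\sum_i(1+|X_i|^2)=O(n)$. By \eqref{eq:visit} and Chebyshev's inequality, the event
\begin{equation}
\mathcal{E}_n\triangleq\{L_\theta\leq n(E_\theta-2\delta)\text{ for }\theta=0,1\}
\end{equation}
has probability bounded away from zero along our subsequence. But Lemma \ref{lem:seq} gives
\begin{equation}
\Prb[\mathcal{E}_n]=\sum_{\theta}\Prb[\mathcal{E}_n,\psi_n\neq\theta]\leq\sum_\theta e^{n(E_\theta-2\delta)}\,\Q_\theta[\psi_n\neq\theta]=\sum_\theta e^{n(E_\theta-2\delta)}\,\bar\varepsilon_{\theta,n}\to0 .
\end{equation}
This contradiction proves the claim.

Both costs are convex in the test channel. The separating hyperplane theorem therefore gives $s\in[0,1]$ such that $(1-s)E_0+sE_1\leq(1-s)D_0+sD_1$ for all test channels with finite costs. The choices $Y=N'$ and $Y=GX+N'$ have finite costs, with $D_0=0$ and $D_1=0$ respectively, so $s\in(0,1)$. Choosing the test channel as in Lemma \ref{lem:simple}(b) completes the proof of Theorem \ref{thm:outer}.

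\subsection{Best discrimination exponents}
To evaluate the bound, we define its Gaussian version. Fix a $d\times d$ matrix $V$. For $d\times d$ matrices $F$ and $\Sigma\succ FF\T$, let
\begin{align}
e_0(\Sigma)&\triangleq\tfrac12(\tr\Sigma-d-\log\det\Sigma), & e_1(F,\Sigma)&\triangleq\tfrac12\|F-GV\|^2+e_0(\Sigma-FF\T),\\
\Delta_Y&\triangleq\Id-F\T\Sigma^{-1}F, & \Delta_Z&\triangleq(\Id+V\T H\T HV)^{-1}.
\end{align}
These quantities describe an input $X=V\xi$ with $\xi\sim\gamma$, and a jointly Gaussian $Y$ with covariance $\Sigma$ and $\E[Y|\xi]=F\xi$. The matrices $\Delta_Y$ and $\Delta_Z$ are the covariances of $\xi$ given $Y$ and given $Z$. For $s\in[0,1]$, define
\begin{equation}\label{eq:C}
C_s(V)\triangleq\inf_{\substack{F,\Sigma,\Delta:\ \Sigma\succ FF\T\\ 0\prec\Delta\preceq\Delta_Y,\ \Delta\preceq\Delta_Z}}
\left\{(1-s)\Big[e_0(\Sigma)+\frac12\log\frac{\det\Delta_Z}{\det\Delta}\Big]+s\,e_1(F,\Sigma)\right\}.
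\end{equation}
This is a convex program. Indeed, $\Delta_Y$ and $\Sigma-FF\T$ are matrix concave in $(F,\Sigma)$, and the terms $\|F\|^2$ in $e_1$ cancel. The infimum is unchanged if we require $\Delta\prec\Delta_Z$, so $C_s(V)$ is upper semicontinuous in $(s,V,H)$. Also, $C_0(V)=C_1(V)=0$.

\begin{theorem}\label{thm:gauss}
Let $H$ be invertible and $s\in(0,1)$. For every input pair with $\E[XX\T]\preceq K$, there is a $V$ with $VV\T\preceq K$ such that
\begin{equation}
I(X;Z|T)\leq I_H(VV\T)\quad\text{and}\quad\E\,\Psi_s(T)\leq C_s(V)+\tr\big(B_s(K-VV\T)\big).
\end{equation}
\end{theorem}

The proof rests on two lemmas.

\begin{lemma}\label{lem:gausstest}
For $s\in(0,1)$, we have $\Psi_s(\mathcal{N}(0,VV\T))\leq C_s(V)$.
\end{lemma}
\begin{IEEEproof}
Take a feasible point of \eqref{eq:C}. The Gaussian channels from $\xi$ to $Y$ and to $Z$ have signal-to-noise matrices $\Delta_Y^{-1}-\Id$ and $\Delta_Z^{-1}-\Id$, both at most $\Delta^{-1}-\Id$. So $Y$ and $Z$ can both be generated from $\tilde Z=(\Delta^{-1}-\Id)^{1/2}\xi+\tilde N$, with independent $\tilde N\sim\gamma$, using linear maps and further independent noise. Under this coupling,
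\begin{equation}
I(X;Y|Z)\leq I(\xi;\tilde Z)-I(\xi;Z)=\tfrac12\log(\det\Delta_Z/\det\Delta).
\end{equation}
Moreover $D(P_Y\|\gamma)=e_0(\Sigma)$, and $D_1\leq e_1(F,\Sigma)$ by convexity of the divergence.
\end{IEEEproof}

\begin{lemma}\label{lem:doubling}
Let $H$ be invertible, $s\in(0,1)$, $\lambda\geq0$, $\epsilon>0$ and $A\succ B_s$. Let $Z'$ be $Z$ plus an independent standard Gaussian vector. Among laws with finite second moments, the functional
\begin{equation}
\Phi(X)\triangleq\Psi_s(X)+\lambda I(X;Z)-\epsilon I(X;Z')-\E[X\T AX]
\end{equation}
has a unique maximizer, which is a centred, possibly degenerate, Gaussian.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:trivial}, $\Phi(X)\leq c\log(1+\E|X|^2)-c'\E|X|^2$ for some $c,c'>0$, while $\Phi(0)=0$. So a maximizing sequence has bounded second moments and a weakly convergent subsequence. Appendix \ref{app:usc} shows that $\Phi$ is upper semicontinuous along such sequences. Hence the maximum $\Phi^\star$ is attained.

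Let $X_1$ and $X_2$ be independent maximizers, possibly with different laws. Extend $\Phi$ to two letters, with the quadratic term summed over the letters. The pairs $(X_1,Z_1)$ and $(X_2,Z_2)$ are independent, so every two-letter test channel satisfies
\begin{equation}
I(X_1,X_2;Y_1,Y_2|Z_1,Z_2)\geq I(X_1;Y_1|Z_1)+I(X_2;Y_2|Z_2).
\end{equation}
The two divergences in \eqref{eq:D} are also superadditive, because their reference measures are products. Hence $\Phi(X_1,X_2)\geq2\Phi^\star$.

Put $X_\pm\triangleq(X_1\pm X_2)/\sqrt2$, and rotate $Y$, $Z$ and $Z'$ in the same way. This leaves $\Phi$ unchanged. Let $T$ be the conditional law of $X_-$ given $Z_+$. Lemmas \ref{lem:simple}(b) and \ref{lem:seq} give $\Psi_s(X_+,X_-)\leq\Psi_s(X_+)+\E\Psi_s(T)$. The chain rule gives
\begin{align}
I(X_+,X_-;Z_+,Z_-)&=I(X_+;Z_+)+I(X_-;Z_-|Z_+),\\
I(X_+,X_-;Z'_+,Z'_-)&=I(X_+;Z'_+)+I(X_-;Z'_-|Z_+)+I(Z_+;Z'_-|Z'_+).
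\end{align}
Therefore
\begin{equation}
2\Phi^\star\leq\Phi(X_+)+\E\Phi(T)-\epsilon I(Z_+;Z'_-|Z'_+)\leq2\Phi^\star-\epsilon I(Z_+;Z'_-|Z'_+).
\end{equation}
So the conditional law of $Z'_-$ given $(Z_+,Z'_+)$ is almost surely a function of $Z'_+$ alone. By construction, it is also a function of $Z_+$ alone. Since $(Z_+,Z'_+)$ has an everywhere positive density, this conditional law is constant, and $Z_+$ is independent of $Z'_-$.

Dividing characteristic functions by those of the noises and inverting $H$, we find that $X_+$ and $X_-$ are independent. The Kac-Bernstein theorem (see \cite{GN}) states that two independent random vectors with independent sum and difference are Gaussian with equal covariances. Finally, centring $X_1$ increases $\Phi$ by $(\E X_1)\T(A-B_s)\E X_1$, so every maximizer has mean zero.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:gauss}]
Let $R\triangleq I(X;Z|T)\leq I_H(K)$. Fix $\epsilon>0$ and put $K_\epsilon\triangleq K+\epsilon\Id$. For $\lambda\geq0$ and $A\succeq B_s+\epsilon\Id$, define
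\begin{equation}
\Theta(\lambda,A)\triangleq\max\Phi-\lambda R+\tr(AK_\epsilon).
\end{equation}
The maximizer of $\Phi$ is $\mathcal{N}(0,S)$ for a unique $S=S(\lambda,A)$. Uniqueness, local boundedness and the upper semicontinuity of $\Phi$ imply that $S$ is continuous in $(\lambda,A)$. Evaluating $\Phi$ at $\mathcal{N}(0,K_{\epsilon/2})$ gives
\begin{equation}
\Theta(\lambda,A)\geq\lambda\big(I_H(K_{\epsilon/2})-R\big)+\tfrac{\epsilon}{2}\tr A-\epsilon I_H(K_{\epsilon/2}),
\end{equation}
and $I_H(K_{\epsilon/2})>R$. As a supremum of affine functions, $\Theta$ is lower semicontinuous. It therefore attains its minimum, say at $(\lambda,A)$.

Take any other feasible $(\lambda',A')$, and let $S_\tau$ be the maximizer at the point a fraction $\tau$ of the way towards it. The increase of $\Theta$ at that point is non-negative, and is at most
\begin{equation}
\tau\Big[(\lambda'-\lambda)\big(I_H(S_\tau)-R\big)+\tr\big((A'-A)(K_\epsilon-S_\tau)\big)\Big].
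\end{equation}
Letting $\tau\to0$, the bracket is non-negative with $S=S(\lambda,A)$ in place of $S_\tau$. Increasing $\lambda'$ shows that $I_H(S)\geq R$, and increasing $A'$ shows that $S\preceq K_\epsilon$. The choice $(\lambda',A')=(0,B_s+\epsilon\Id)$ gives
\begin{equation}
\Theta(\lambda,A)\leq\Psi_s(\mathcal{N}(0,S))+\tr\big((B_s+\epsilon\Id)(K_\epsilon-S)\big).
\end{equation}
In the other direction, $\max\Phi\geq\E\Phi(T)$ gives $\Theta(\lambda,A)\geq\E\Psi_s(T)-\epsilon R$. Apply Lemma \ref{lem:gausstest} with $V=S^{1/2}$, let $\epsilon\to0$ along a sequence on which $V$ converges, and use the upper semicontinuity of $C_s$.
\end{IEEEproof}

\section{Communication-Discrimination Trade-off}\label{sec:tradeoff}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $H$ and $G$ be arbitrary. A non-negative tuple $(R\kn,R\un,E_0,E_1)$ with $E_0,E_1>0$ lies in $\mathcal{R}$ if and only if
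\begin{align}
R\un&\leq I_H(VV\T),\label{eq:Ru}\\
R\kn+R\un&\leq I_H(K),\label{eq:Rsum}\\
(1-s)E_0+sE_1&\leq C_s(V)+\tfrac12s(1-s)\tr\big(G(K-VV\T)G\T\big)\label{eq:Emain}
\end{align}
for some $K\in\mathcal{K}$, some $d\times d$ matrix $V$ with $VV\T\preceq K$, and some $s\in(0,1)$. Every weakly achievable tuple with $E_0,E_1>0$ satisfies the same conditions.
\end{theorem}

Here $VV\T$ is the covariance spent on the unknown message. The remainder $K-VV\T$ carries the known message, or a pilot if $R\kn=0$. The cases $E_0=0$ and $E_1=0$ are trivial, since the sensor may then give a constant answer.

\begin{example}
The objective in \eqref{eq:C} can be rewritten as
\begin{equation}\label{eq:rewrite}
\tr(B_sVV\T)+\tfrac12\|F-sGV\|^2+e_0(\Sigma-FF\T)+\frac{1-s}{2}\log\frac{\det\Delta_Y\det\Delta_Z}{\det\Delta}.
\end{equation}
The choice $F=sGV$, $\Sigma=\Id+FF\T$, $\Delta^{-1}=\Delta_Y^{-1}+\Delta_Z^{-1}-\Id$ shows that $C_s(V)\leq\tr(B_sVV\T)$. So $V=0$ is optimal when $R\un=0$. With $p\triangleq\tr(GKG\T)$, condition \eqref{eq:Emain} then reduces to $\sqrt{E_0}+\sqrt{E_1}\leq\sqrt{p/2}$. This is the Gaussian counterpart of the informed-sensor results in \cite{WJ1,WJ2}. For $E_0=E_1=E$, it reads $E\leq p/8$.
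\end{example}

\begin{example}
Suppose that $G\T G\succeq4H\T H$ and $E_0=E_1=E$. For $s\geq1/2$, the same $F$ and $\Sigma$ with $\Delta=\Delta_Y$ are feasible and minimize \eqref{eq:rewrite}. The right side of \eqref{eq:Emain} is then $\frac12s(1-s)p-(1-s)I_H(VV\T)$. That right side is concave on $s\in[0,1]$, so it is largest at $s=\frac12+I_H(VV\T)/p$. Scaling $V$ until \eqref{eq:Ru} is tight, we get the region
\begin{equation}
R\kn+R\un\leq I_H(K),\qquad E\leq\frac{(p-2R\un)^2}{8p},\qquad K\in\mathcal{K}.
\end{equation}
When the target is present, this sensor can decode the message better than the receiver. It still falls short of the informed exponent $p/8$ whenever $R\un>0$.
\end{example}

\subsection{Proof of Theorem \ref{thm:main}}
\subsubsection{Achievability}
Replacing $V$ by $VO$, with $O$ orthogonal, changes neither $VV\T$ nor $C_s(V)$. The next lemma uses this freedom to choose the layers of the code.

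\begin{lemma}\label{lem:layers}
Let $s\in(0,1)$. After replacing $V$ by a suitable $VO$, we have for all $F$ and $\Sigma\succ FF\T$
\begin{equation}\label{eq:layers}
(1-s)\Big[e_0(\Sigma)+\max_{0\leq j\leq d}\frac12\log\frac{\det[\Delta_Z]_j}{\det[\Delta_Y]_j}\Big]+s\,e_1(F,\Sigma)\geq C_s(V).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The program \eqref{eq:C} has compact sublevel sets and is strictly feasible. So it has a minimizer $(F^\star,\Sigma^\star,\Delta)$, with associated matrix $\Delta_Y^\star$, that satisfies the Karush-Kuhn-Tucker conditions. That is, there are $\Pi_Y,\Pi_Z\succeq0$ with
\begin{equation}
\Pi_Y+\Pi_Z=\Delta^{-1},\qquad(\Delta_Y^\star-\Delta)\Pi_Y=0,\qquad(\Delta_Z-\Delta)\Pi_Z=0,
\end{equation}
and $(F^\star,\Sigma^\star)$ is a stationary point of $(1-s)e_0+se_1-\frac{1-s}{2}\tr(\Pi_Y\Delta_Y)$.

Diagonalizing $\Delta^{1/2}\Pi_Y\Delta^{1/2}$ gives vectors $u_1,\ldots,u_d$ and numbers $1\geq w_1\geq\cdots\geq w_d\geq0$ such that, with $U_j\triangleq[u_1\cdots u_j]$,
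\begin{equation}
U_d\T\Delta U_d=\Id,\qquad\Pi_Y=\sum_iw_iu_iu_i\T,\qquad\Pi_Z=\sum_i(1-w_i)u_iu_i\T .
\end{equation}
Put $w_0=1$, $w_{d+1}=0$ and $\nu_j\triangleq w_j-w_{j+1}$, so that $(\nu_0,\ldots,\nu_d)$ is a probability vector. Define the convex functions
\begin{equation}
b_j(F,\Sigma)\triangleq\frac12\log\frac{\det(U_j\T\Delta_ZU_j)}{\det(U_j\T\Delta_YU_j)},\qquad b_0\triangleq0 .
\end{equation}

Suppose that $\nu_j>0$. For $i\leq j$ we have $w_i>0$, hence $\Delta_Y^\star u_i=\Delta u_i$, and so $U_j\T\Delta_Y^\star U_j=\Id$. For $i>j$ we have $w_i<1$, hence $\Delta_Zu_i=\Delta u_i$. Thus $U_d\T\Delta_ZU_d$ is block diagonal, with blocks $U_j\T\Delta_ZU_j$ and $\Id$. It follows that
\begin{equation}
b_j(F^\star,\Sigma^\star)=\tfrac12\log(\det\Delta_Z/\det\Delta).
\end{equation}
Moreover, the gradient of $\sum_j\nu_jb_j$ with respect to $\Delta_Y$ at $\Delta_Y^\star$ is $-\frac12\sum_j\nu_jU_jU_j\T=-\frac12\Pi_Y$.

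The convex function $(1-s)(e_0+\sum_j\nu_jb_j)+se_1$ is therefore stationary at $(F^\star,\Sigma^\star)$, where it equals $C_s(V)$. So it is at least $C_s(V)$ everywhere, and the same holds with $\max_jb_j$ in place of the average. Each $b_j$ depends on $U_j$ only through its column span. Obtain $O$ by applying Gram-Schmidt to $u_1,\ldots,u_d$, and replace $(V,F)$ by $(VO,FO)$. This gives \eqref{eq:layers}.
\end{IEEEproof}

We also use a standard tail bound for Gaussian likelihood ratio statistics.

\begin{lemma}\label{lem:wilks}
Let $N$ be a $d\times n$ standard Gaussian matrix, let $\Xi$ be a fixed $l\times n$ matrix with $\Xi\Xi\T=n\Id$, and put $\hat F=N\Xi\T/n$. For fixed $d$, $l$ and $r\geq0$, the statistic $\Lambda=\frac12\|\hat F\|^2+e_0(NN\T/n-\hat F\hat F\T)$ satisfies $\Prb[\Lambda\geq r]\leq e^{-nr+o(n)}$, uniformly in $\Xi$.
\end{lemma}
\begin{IEEEproof}
The variable $n\|\hat F\|^2$ is chi-squared with $dl$ degrees of freedom. It is independent of $NN\T-n\hat F\hat F\T$, which is Wishart with $n-l$ degrees of freedom. For $\tau\in(0,1)$ and large $n$, integrating against these densities gives
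\begin{equation}
\E e^{\tau n\Lambda}=(1-\tau)^{-(1-\tau)nd/2}\Big(\frac{n}{2e}\Big)^{\tau nd/2}\prod_{i=0}^{d-1}\frac{\Gamma\big(((1-\tau)n-l-i)/2\big)}{\Gamma\big((n-l-i)/2\big)} .
\end{equation}
This is $e^{O(\log n)}$ by Stirling's formula. Apply Markov's inequality and let $\tau\to1$.
\end{IEEEproof}

\emph{Codebook:} Fix $K$, $V$ and $s$ satisfying \eqref{eq:Ru}--\eqref{eq:Emain}, with $V$ as in Lemma \ref{lem:layers}, and put $V_0\triangleq(K-VV\T)^{1/2}$. For $X=[V_0\ V]\eta$ with $\eta$ standard Gaussian in $\R^{2d}$, let $r_l\triangleq I(\eta_l;Z|\eta_1,\ldots,\eta_{l-1})$. Then
\begin{equation}
\sum_{l=1}^{2d}r_l=I_H(K),\qquad\rho_j\triangleq\sum_{l=d+1}^{d+j}r_l=-\tfrac12\log\det[\Delta_Z]_j,\qquad\rho_d=I_H(VV\T).
\end{equation}
Fix $\delta>0$. For each layer $l$, draw $\lceil e^{n(r_l-\delta)}\rceil$ independent standard Gaussian rows of length $n$. A message $m$ selects one row per layer, which gives a $2d\times n$ matrix $\Xi^\circ(m)$. The first $d$ layers carry $M\kn$ and the last $d$ carry $M\un$. If $[V_0\ V]\Xi^\circ(m)$ is sent, successive cancellation \cite{VG} has exponentially small error probability on average over the ensemble.

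Obtain $\Xi(m)$ from $\Xi^\circ(m)$ by applying Gram-Schmidt to the rows from the top down, and scaling each row to norm $\sqrt n$. The first $l$ rows of $\Xi(m)$ depend only on the first $l$ layers. Since $\Xi^\circ(\Xi^\circ)\T/n=\Id+O(n^{-1/2})$ in probability, $\|\Xi-\Xi^\circ\|$ is bounded in probability. So there is a realization in which all but a vanishing fraction of the messages have exponentially small error probability and $\|\Xi(m)-\Xi^\circ(m)\|\leq n^{1/4}$. We keep only such messages, retaining half of the values of $M\kn$ and, for each of these, half of the values of $M\un$, rounding up.

The transmitter sends $[V_0\ V]\Xi(m)$, which meets \eqref{eq:cost} with equality. By the Cauchy-Schwarz inequality, shifting a standard Gaussian by a vector of norm $a$ raises a probability $\beta$ to at most $\sqrt\beta\,e^{a^2/2}$. Here $a=O(n^{1/4})$, so $P_{\mathrm{e},n}\to0$ with the same decoder.

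\emph{Discrimination function:} We use a test in the style of Hoeffding \cite{Hoeffding}, with one threshold per layer. Let $\Xi\kn$ and $\Xi\un$ be the upper and lower halves of $\Xi(m)$. From the observed matrix $Y$, the sensor forms
\begin{equation}
F_0=\tfrac1nY\Xi\kn\T,\qquad F=\tfrac1nY\Xi\un\T,\qquad\Sigma=\tfrac1nYY\T-F_0F_0\T .
\end{equation}
For $n\geq3d$, we have $\Sigma\succ FF\T$ almost surely. Let $F_{(j)}$ consist of the first $j$ columns of $F$, and put
\begin{equation}
\Lambda_j(m)\triangleq\tfrac12\|F_0\|^2+e_0(\Sigma)-\tfrac12\log\det[\Delta_Y]_j
=\tfrac12\|F_0\|^2+\tfrac12\|F_{(j)}\|^2+e_0\big(\Sigma-F_{(j)}F_{(j)}\T\big).
\end{equation}
The sensor declares $1$ if and only if $\Lambda_j(m)\geq E_0+\rho_j$ for some $0\leq j\leq d$ and some $m$ consistent with $M\kn$.

\emph{False alarm:} Given $M\kn$, the statistic $\Lambda_j(m)$ depends on $m$ only through the first $j$ unknown layers. For large $n$, these take at most $e^{n\rho_j}$ values. Lemma \ref{lem:wilks} and the union bound give $\varepsilon_{0,n}\leq e^{-nE_0+o(n)}$.

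\emph{Miss:} Let $\theta=1$, and evaluate the statistics at the transmitted message. Then
\begin{equation}
\Lambda'\triangleq\tfrac12\|F_0-GV_0\|^2+e_1(F,\Sigma)
\end{equation}
is the statistic of Lemma \ref{lem:wilks} computed from the sensor's noise, with $l=2d$. We have
\begin{equation}
(1-s)\|F_0\|^2+s\|F_0-GV_0\|^2\geq s(1-s)\|GV_0\|^2 .
\end{equation}
Together with \eqref{eq:layers} and \eqref{eq:Emain}, this gives
\begin{equation}
(1-s)\max_j(\Lambda_j-\rho_j)+s\Lambda'\geq(1-s)E_0+sE_1 .
\end{equation}
A miss therefore forces $\Lambda'>E_1$, and so $\varepsilon_{1,n}\leq e^{-nE_1+o(n)}$.

As $\delta\to0$, the rates approach $R\un=I_H(VV\T)$ and $R\kn=I_H(K)-I_H(VV\T)$. All other pairs satisfying \eqref{eq:Ru} and \eqref{eq:Rsum} follow by lowering the rates and by sending part of the known message in the unknown layers.

\subsubsection{Converse}
For invertible $H$, Theorems \ref{thm:outer} and \ref{thm:gauss} show that every weakly achievable tuple with $E_0,E_1>0$ satisfies \eqref{eq:Ru}--\eqref{eq:Emain}.

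For general $H$, a receiver with the invertible matrix $H_\epsilon=(H\T H+\epsilon\Id)^{1/2}$ can simulate $Z^n$. The conditions therefore hold for $H_\epsilon$, with some $(K,V,s)$ depending on $\epsilon$. Let $\epsilon\to0$ along a sequence on which these parameters converge. By upper semicontinuity, the conditions hold for $H$ in the limit. The limiting $s$ lies in $(0,1)$, because the right side of \eqref{eq:Emain} vanishes at $s=0$ and $s=1$. The same compactness argument applies to limits of achievable tuples, which covers all of $\mathcal{R}$ with $E_0,E_1>0$. This proves Theorem \ref{thm:main}.

\section{Trade-off under Neyman-Pearson Channel Discrimination}\label{sec:NP}
Radar detectors usually operate at a prescribed false alarm probability $\alpha\in(0,1)$. The region takes a simpler form in this case.

\begin{definition}
The region $\mathcal{R}_\alpha$ is the closure of the set of non-negative triples $(R\kn,R\un,E)$ for which some sequence of codes has rates at least $(R\kn,R\un)$, miss exponent at least $E$, $P_{\mathrm{e},n}\to0$, and $\varepsilon_{0,n}\leq\alpha$ for all large $n$.
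\end{definition}

\begin{theorem}\label{thm:NP}
For arbitrary $H$ and $G$ and every $\alpha\in(0,1)$, the region $\mathcal{R}_\alpha$ consists of the non-negative triples that satisfy \eqref{eq:Ru}, \eqref{eq:Rsum} and
\begin{equation}\label{eq:NP}
E\leq\frac12\tr(GKG\T)-\max_{F:\ F\T F\preceq\Id-\Delta_Z}\Big\{\tr(F\T GV)+\frac12\log\det(\Id-F\T F)\Big\}
\end{equation}
for some $K\in\mathcal{K}$ and some $V$ with $VV\T\preceq K$.
\end{theorem}

The first term in \eqref{eq:NP} is the Stein exponent of an informed sensor. The second is the price of not knowing the message.

\begin{IEEEproof}
Denote the right side of \eqref{eq:NP} by $E(K,V)$. Writing $F=W(\Id-\Delta_Z)^{1/2}$ with $W\T W\preceq\Id$ shows that it is continuous. Expanding $e_1$ gives
\begin{equation}\label{eq:EKV}
E(K,V)=\tfrac12\tr\big(G(K-VV\T)G\T\big)+\min_{F\T F\preceq\Id-\Delta_Z}e_1(F,\Id).
\end{equation}
The bracket multiplying $1-s$ in \eqref{eq:C} is non-negative. It vanishes exactly at the feasible points with $\Sigma=\Id$, $\Delta=\Delta_Z$ and $F\T F\preceq\Id-\Delta_Z$. So $C_s(V)/s$ is at most the minimum in \eqref{eq:EKV}. It also converges to that minimum as $s\to0$, because the minimizers in \eqref{eq:C} stay in a compact set and their bracket is $O(s)$. Thus the right side of \eqref{eq:Emain}, divided by $s$, is at most $E(K,V)$ and tends to $E(K,V)$ as $s\to0$.

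\emph{Achievability:} The case $E=0$ is trivial. If $0<E<E(K,V)$, then \eqref{eq:Emain} holds with $E_1=E$ for some small $s$ and some $E_0>0$. Now apply Theorem \ref{thm:main} and take the closure.

\emph{Converse:} Take a sequence of codes with $\varepsilon_{0,n}\leq\alpha$ and miss exponent at least $E>0$, and let $0<\delta<E/3$. For each value of $M\kn$, let $\ell(y^n)$ be the log-likelihood ratio of $\theta=1$ against $\theta=0$, with $M\un$ uniform. By \eqref{eq:cost}, $\ell$ is Lipschitz with constant $c\sqrt n$, where $c>0$ depends only on $G$ and $\mathcal{K}$. Under $\theta=0$ and for large $n$,
\begin{equation}
\Prb[\ell\leq-n(E-2\delta)]\geq1-\alpha-e^{n(E-2\delta)}\varepsilon_{1,n}\geq\tfrac12(1-\alpha).
\end{equation}
Gaussian concentration for Lipschitz functions then gives $\Prb[\ell>-n(E-3\delta)]\leq e^{-n\delta^2/(3c^2)}$ for large $n$. Hence the test that declares $0$ when $\ell\leq-n(E-3\delta)$ has a positive false alarm exponent. Its average miss probability is at most $e^{-n(E-3\delta)}$. The last assertion of Theorem \ref{thm:main} gives $E-3\delta\leq E(K,V)$ for some $(K,V)$ satisfying the rate conditions. Let $\delta\to0$, and use compactness and continuity.
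\end{IEEEproof}

\begin{example}\label{ex:layers}
Let $d=2$, $\mathcal{K}=\{\Id\}$, $H=\diag(g/2,1)$ and $G=\diag(g,0)$, with $0<g\leq1/\sqrt2$. We communicate at capacity to an uninformed sensor's disadvantage, with $R\kn=0$ and $R\un=I_H(\Id)$. Take $V=\Id$. The first column of any feasible $F$ in \eqref{eq:NP} has norm $\rho\leq g/2$, so the maximum is at most $g\rho-\rho^2/2\leq3g^2/8$. Layered codes thus reach
\begin{equation}
E\geq g^2/8 .
\end{equation}

Now take a conventional capacity-achieving code, drawn as one i.i.d. Gaussian codebook whose covariance tends to $\Id$ and whose rate tends slowly to $R\un$. After the usual expurgation, it is with high probability also reliable over $H'=\diag(h,0)$, where $h$ is chosen so that $I_{H'}(\Id)=R\un$. It must therefore obey Theorem \ref{thm:NP} for $H'$. There, \eqref{eq:Ru} forces the first row $v\T$ of $V$ to have unit norm, and
\begin{equation}
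\Id-\Delta_Z=(1-e^{-2R\un})vv\T\succeq\tfrac12vv\T .
\end{equation}
Choosing $F$ with rows $gv\T$ and $0$ gives
\begin{equation}
E\leq-\tfrac12\log(1-g^2)-\tfrac12g^2\leq g^4/2
\end{equation}
for every detector. The two codes have the same rate and the same covariance, yet their exponents differ by a factor of at least $1/(4g^2)$. This factor is unbounded as $g\to0$.
\end{example}

\section{Conclusion}
We have determined how much detection performance is lost when part of the message is hidden from the sensor, for on-off targets and arbitrary MIMO Gaussian channels. Unlike in the informed case, the input covariance no longer determines the exponents, and the way the message is divided into layers matters.

Several questions remain. Our change of measure uses the fact that the observation under $\theta=0$ does not depend on the input, so it does not settle the case of a direct path to the sensor. The matching of the two bounds uses the Gaussian structure, and we do not obtain the region for general discrete memoryless channels. Finally, our choice of layers depends on $G$, and we do not know the best code when the direction of the target is uncertain.

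\appendices
\section{Proof of Lemma \ref{lem:simple}}\label{app:simple}
(a) Finiteness of $D_0$ implies $\E|Y|^2<\infty$, and we can write
\begin{equation}
D_1=D(P_{Y|XT}\|\gamma|P_{XT})-\E[Y\T GX]+\tfrac12\E|GX|^2 .
\end{equation}
For an integer $r$, partition $[-r,r)^d$ into cubes of side $1/r$, and add its complement as one more cell. Let $J$ be the index of the cell containing $Y$, and replace $Y$ by a fresh sample from $\gamma$ conditioned on $\Omega_J$. This operation preserves $\gamma$. By data processing, it increases neither $D_0$ nor $D(P_{Y|XT}\|\gamma|P_{XT})$.

The correlation term becomes $\E[\bar y_J\T GX]$, where $\bar y_j$ is the mean of $\gamma$ conditioned on $\Omega_j$. This mean lies in the cell for each small cube, and is zero for the outer cell. So $\bar y_J\to Y$ in $L^2$ as $r\to\infty$, and the correlation term converges.

Now fix a large $r$. In terms of the kernel $q$ of $J$, the costs are
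\begin{align}
D_0&=-H(J|T)-\E\log g_J+H(J|T,Z)-H(J|T,X,Z),\\
D_1&=-H(J|T,X)-\E\log g_J-\E[\bar y_J\T GX]+\tfrac12\E|GX|^2,
\end{align}
where $H(\cdot|\cdot)$ is conditional entropy. Both are continuous under convergence of $q$ in $L^1(P_{TXZ})$. Bounded continuous functions are dense in this space. Approximate $q$ by such functions, project onto the probability simplex, and mix in a small multiple of the uniform distribution. This gives the required simple test channel.

(b) For a fixed simple test channel, $D_\theta=\iint\bar f_\theta(t,x,z)\,\gamma_{Hx}(dz)\,t(dx)$ is continuous in $t$ under $W_2$ convergence. By (a), $\Psi_s$ is an infimum of continuous functions, and so it is upper semicontinuous. The $W_2$ space is separable and metrizable, so by the Lindel\"of property a countable subfamily has the same infimum. Assign to $t$ the first member of this subfamily that comes within $\delta$ of $\Psi_s(t)$.

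\section{Upper Semicontinuity of $\Phi$}\label{app:usc}
Let $t_l\to t$ weakly, with bounded second moments. The densities of $Z$ and $Z'$ are uniformly bounded, converge pointwise and have bounded second moments. Under these conditions differential entropies converge \cite{GH}, so $I(X;Z)$ and $I(X;Z')$ converge. It remains to treat
\begin{equation}
\tilde\Psi(t)\triangleq\Psi_s(t)-\int x\T Ax\,t(dx),
\end{equation}
which is non-positive by \eqref{eq:trivial}.

For a law $t$, let $t^r$ be $t$ conditioned on $|x|\leq r$, and let $\beta\triangleq t(|x|>r)$. Use separate test channels inside and outside the ball. Then $D_1$ is the average of its two conditional values, and $D(P_Y\|\gamma)$ is at most its average. The term $I(X;Y|Z)$ exceeds its average by at most the binary entropy $h_2(\beta)$. Since $\tilde\Psi\leq0$ on the outer part,
\begin{equation}\label{eq:trunc}
\tilde\Psi(t)\leq(1-\beta)\tilde\Psi(t^r)+h_2(\beta).
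\end{equation}

Choose a large $r$ with $t(|x|=r)=0$, so that $t_l^r\to t^r$ in $W_2$ and $t_l(|x|>r)\to\beta$. Applying \eqref{eq:trunc} to $t_l$ and using Lemma \ref{lem:simple}(b), we get
\begin{equation}
\limsup_l\tilde\Psi(t_l)\leq(1-\beta)\tilde\Psi(t^r)+h_2(\beta).
\end{equation}
As $r\to\infty$, we have $\beta\to0$ and $t^r\to t$ in $W_2$. A second use of Lemma \ref{lem:simple}(b) gives $\limsup_l\tilde\Psi(t_l)\leq\tilde\Psi(t)$.

\end{document}
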